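# Competitive Auctions for Affine Bundle Pricing in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the affine pricing problem of Grigoriev, van Loon, Uetz and Vredeveld, a seller chooses $K$ tariff parameters, and each of $n$ single minded bidders is charged a given affine function of them. Item pricing is a special case. We ask how much of the optimal revenue survives when the valuations are private and there is no prior, while bundles and price functions remain public. No truthful auction can compete with the unrestricted optimum. We therefore truncate each valuation at the bidder's Vickrey price in the $k$-fold union of the linear matroid of the price functions. For one uniform price, this gives the classical digital goods benchmark $\mathcal F^{(k+1)}$.

For unlimited availability of items and every $k\ge1$, we give a randomized truthful auction with competitive ratio $1+O(1/\sqrt k)$ against the optimum of the truncated instance. There is no additive loss, and the ratio does not depend on $K$, $n$, the coefficients or the valuations. The order $1/\sqrt k$ is best possible. The auction uses a pricing algorithm as a black box. For limited availability and valuations at least one, we give a truthful auction, not polynomial time, that earns a $(1-\varepsilon)$ fraction of the revenue of every feasible solution, less $O(\varepsilon^{-1}\log(n/\varepsilon))$ times the largest total payment of a linearly independent set of that solution's winners.

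**Keywords:** Price optimization, prior-free auctions, competitive analysis, matroid union

## 1 Introduction

Suppose that a seller has to choose a tariff with several components, such as a connection fee and a rate per minute, or one toll for each segment of a highway. Every bidder wants one bundle, and buys it if its price does not exceed her valuation. Grigoriev, van Loon, Uetz and Vredeveld [11] model this by letting each price be an affine function of $K$ common variables. They show that for constant $K$ and known valuations, an optimal tariff can be computed in polynomial time. Their algorithm rests on the observation that an optimum is determined by at most $K$ bidders who pay exactly their valuations.

A seller rarely knows the valuations. If she asks for them, the bidders who determine the tariff are the first to gain by lying. One may hope that, up to a constant factor, such a basis of bidders is all that she has to give up. For one uniform price this is the fundamental theorem of competitive auctions [9]: a truthful auction can earn a constant fraction of the optimum, once the highest valuation is lowered to the second highest. We prove the corresponding theorem for affine price functions in every dimension, with a constant that does not depend on the dimension.

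The first issue is what should replace the second highest valuation. A cap common to all bidders ignores who competes with whom, as Example 1 below illustrates. We give each bidder her own cap, namely the highest level $t$ at which the prices of the other bidders with valuation at least $t$ determine her price.

The second issue is that the standard auction fails. Learning a tariff on a random half of the bidders and offering it to the other half loses an unbounded factor, even for $K=1$. We show that the sampling error is covered by the revenue of a sequence of Vickrey auctions on matroid unions. Running these auctions with suitable probabilities recovers the loss.

### 1.1 Model

Let $I=\{1,\dots,m\}$ be the items and $J=\{1,\dots,n\}$ the bidders, $n\ge2$. Bidder $j$ requests a bundle $I_j\subseteq I$ and has valuation $b_j$. As in [11] we assume $b_j\ge 1$, although only Section 3 needs this. Let $B=\max_j b_j$. A *tariff* is a point $x$ in a given nonempty set $X\subseteq\mathbb R^K$, and the price of bidder $j$ is

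$$p_j(x)=a_{j0}+\langle a_j,x\rangle,\qquad a_{j0}\in\mathbb R,\quad a_j\in\mathbb R^K\setminus\{0\}. \tag{1}$$

In *combinatorial pricing*, or item pricing, $X=\mathbb R^m_+$, $a_{j0}=0$, and $a_j$ is the incidence vector of $I_j$. In all examples $X=\mathbb R^K$. A set $A\subseteq J$ is *linearly independent* if the family $(a_j)_{j\in A}$ is, and $r(A)$ denotes the dimension of its span.

For a valuation vector $u\ge 0$ and $A\subseteq J$, put

$$\Pi_A(x,u)=\sum_{j\in A:\ 0\le p_j(x)\le u_j}p_j(x),\qquad \mathrm{OPT}(u)=\sup_{x\in X}\Pi_J(x,u).$$

A negative price thus counts as zero, which can only increase the optimum of [11]. A *$\rho$-approximation algorithm* takes $A$ and the valuations $u$ on $A$, and returns a tariff that earns at least $\sup_{x\in X}\Pi_A(x,u)/\rho$. If running time is no concern, $\rho$ can be arbitrarily close to 1.

Everything is public except the valuations. A deterministic auction is *truthful* if a winner remains a winner when she raises her bid, each winner pays the infimum of her winning bids, and losers pay nothing. Reporting $b_j$ is then a dominant strategy. In particular, it is truthful to offer each bidder a price that does not depend on her own bid. A randomized truthful auction is a distribution over deterministic ones. Its *competitive ratio* against a benchmark is at most $\alpha$ if, for all valuations, its expected revenue is at least $1/\alpha$ times the benchmark.

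*Example 1.* Let $K=n$ and $p_j(x)=x_j$. Draw the valuations independently with $\Pr[b_j\ge y]=1/y$ for $y\ge1$. Every truthful auction earns at most $n$ in expectation. For $i\ge2$, the $i$-th highest valuation has expectation $n/(i-1)$. So even with all valuations capped at the second highest, the expected optimum is at least $n\ln n$.

Capping at the $(K+1)$-st highest valuation goes too far the other way. Let $K=2$, and take two bidders with price $x_1$ and valuation $B$, and two with price $x_2$ and valuation 1. The capped optimum is 4, although a truthful auction earns $2B+2$.

**Definition 1.** *Let $k\ge1$. A set $A\subseteq J\setminus\{j\}$* $k$-supports *bidder $j$ if it contains $k$ pairwise disjoint subsets whose vectors span the same subspace, and this subspace contains $a_j$. Let $\tau^k_j$ be the largest $t$ such that $\{i\ne j: b_i\ge t\}$ $k$-supports $j$, or 0 if there is no such $t$. The* $k$-truncated valuations *and the benchmark are*

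$$b^k_j=\min\{b_j,\tau_j^k\},\qquad \mathrm{OPT}_k=\mathrm{OPT}(b^k).$$

*We also put $b^0=b$.*

Three cases illustrate the definition.

- If $p_j(x)=x_1$ for all $j$, then $\mathrm{OPT}_k$ is $\mathcal F^{(k+1)}$, the best revenue from a uniform price with at least $k+1$ winners.
- If the bidders split into markets with separate, independently chosen variables, then $\mathrm{OPT}_k$ is the sum of the benchmarks of the markets.
- On a highway, view each trip as an edge between its entry and its exit. Then $\tau_j^1$ is the largest $t$ such that the other trips with valuation at least $t$ connect the two ends of trip $j$.

Finally, let $\beta$ be the largest total valuation of a linearly independent set of bidders. Clearly $\beta\le KB$.

### 1.2 Related work

Envy-free item pricing for single minded bidders was studied by Guruswami et al. [12], partly as a benchmark for truthful auctions. With known valuations and unlimited availability, there is an $O(d)$-approximation for bundles of size at most $d$ [1] and a PTAS for the highway problem [10]. There is also a PTAS under the global envy-freeness condition of [11]. The affine model is from [11].

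Competitive auctions for a digital good are due to Goldberg et al. [9]. They give a constant ratio against $\mathcal F^{(2)}$, and a ratio tending to 1 as the required number of winners grows. Chen, Gravin and Lu [7] show that the best ratio against $\mathcal F^{(2)}$ is about 2.42. They also characterize the attainable ratios of monotone benchmarks by a system of inequalities, which must be verified for each benchmark.

Blum and Hartline [4] study auctions in which bidders have public attributes. The closest general result is the reduction of Balcan, Blum, Hartline and Mansour [2]. By random sampling, it turns a $\rho$-approximation algorithm into a truthful $(1+\varepsilon)\rho$-approximation, provided that the optimum is large compared with $B/\varepsilon^2$ times a complexity measure of the pricing class. For item pricing with single minded bidders, the requirement is $mB/\varepsilon^2$ up to logarithmic factors. Unlike ours, their auction allows private bundles.

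Leonardi and Roughgarden [14] consider prices that are monotone in a known order of the bidders. Bhattacharya, Kulkarni and Xu [3] obtain a constant ratio for that benchmark, a result they report was found independently by Koutsoupias, Leonardi and Roughgarden. In [3], a uniform price auction compensates for the error of random sampling. We borrow this idea of compensation. Vickrey auctions for disjoint bases of a matroid, together with random sampling, were used for procurement by Cary et al. [5]. There the matroid describes what can be bought, whereas ours comes from the price functions.

Lemma 4 below is in the spirit of the correlation gap bounds for matroid unions of Chekuri, Song and Zhang [6]. Section 3 uses exponential perturbations as in Kalai and Vempala [13], and is related to the approximately truthful exponential mechanism of McSherry and Talwar [15].

### 1.3 Our results

Our main result, Theorem 1, concerns unlimited availability. For every $k\ge 1$, two calls to a $\rho$-approximation algorithm yield a truthful auction with ratio $\rho\,(1+O(1/\sqrt k))$ against $\mathrm{OPT}_k$. All constants hidden in $O(\cdot)$ in this paper are absolute. For $k=1$ we obtain a constant ratio in every dimension, with no additive term and no assumption that the market is large. To our knowledge, no such guarantee was known even for item pricing with public bundles. The auction runs in polynomial time when the pricing algorithm does, for instance on a highway.

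A variant earns $(1-\varepsilon)\mathrm{OPT}(b)/\rho-O(\beta/\varepsilon)$ (Theorem 2). Both the $1/\sqrt k$ and the $1/\varepsilon$ are best possible in every dimension (Theorem 3). The constant ratio extends to prices that are an arbitrary nondecreasing function of (1), which includes the setting of [3] (Corollary 3).

For limited availability, Theorem 4 gives a truthful auction for arbitrary bundles and supplies. It loses an $\varepsilon$ fraction of the revenue of any feasible solution, plus $O(\varepsilon^{-1}\log (n/\varepsilon))$ times the payments of at most $K$ of its winners. This guarantee contains a logarithm, and the auction is not polynomial time.

## 2 Unlimited availability of items

We analyze the two components of the auction separately and then combine them.

### 2.1 Vickrey auctions on matroid unions

By the matroid union theorem [17, Chapter 42], the sets of bidders that split into $k$ linearly independent sets are the independent sets of a matroid $M^k$. Its rank function is

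$$r_k(A)=\min_{F\subseteq A}\bigl(|A\setminus F|+k\,r(F)\bigr), \tag{2}$$

and it can be computed in polynomial time for rational data. Let $C_k(A)$ be the set of $j\in A$ that are $k$-supported by $A\setminus\{j\}$, and let $C_0(A)=A$. This set grows with $A$, shrinks as $k$ grows, and is empty for $k\ge n$.

**Lemma 1.** *Let $k\ge1$ and $A\subseteq J$.*

1. *$A$ $k$-supports $j\notin A$ if and only if $r_k(A\cup\{j\})=r_k(A)$.*
2. *$C_k(A)$ contains $k$ disjoint bases of its span. That is, $r_k(C_k(A))=k\,r(C_k(A))$.*
3. *Every $L\subseteq A\setminus C_k(A)$ satisfies $|L|\le k\,r(L)$.*

*Proof.* We first show that any union $C$ of circuits of $M^k$ has $r_k(C)=k\,r(C)$. Let $F$ attain the minimum in (2) for $C$. If there were an element in $C\setminus F$, deleting it would lower $r_k(C)$. This is impossible, since the element lies in a circuit within $C$. So $F=C$.

Suppose that $A$ $k$-supports $j$, with a common subspace of dimension $d$. Take a basis from each of the $k$ subsets, and let $F$ be their union. Then $r_k(F)=kd$ and $r_k(F\cup\{j\})\le kd$. Hence $F$, and therefore $A$, spans $j$ in $M^k$. Conversely, let $j$ lie in a circuit $D\subseteq A\cup\{j\}$. Then $D\setminus\{j\}$ has $r_k(D)=k\,r(D)$ elements and splits into $k$ linearly independent sets. Each of these must be a basis of the span of $D$, which contains $a_j$. This proves 1.

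By 1, $C_k(A)$ is the union of the circuits contained in $A$, which gives 2. The set $L$ contains no circuit, which gives 3. □

For $t>0$ write $J_t=\{j:b_j\ge t\}$, and put

$$C^t_k=C_k(J_t)=\{j: b^k_j\ge t\},\qquad R_k=\int_0^\infty r(C_k^t)\,dt .$$

By the greedy algorithm, $R_k$ is the largest total $b^k$-weight of a linearly independent set. In particular $R_k\le R_0=\beta$.

Let $V_k$ be the auction that offers each bidder $j$ the price $\tau^k_j$. It is truthful, because $\tau_j^k$ does not depend on $b_j$.

**Lemma 2.** *For $k\ge1$, the revenue of $V_k$ is at least $kR_k$.*

*Proof.* Let $Z$ be a basis of $M^k$ chosen greedily in order of decreasing valuations. A bidder $j\in Z$ is not spanned in $M^k$ by the bidders of strictly higher valuation. So $\tau_j^k\le b_j$, and she buys at price $\tau^k_j=b^k_j$. The revenue is therefore at least

$$\sum_{j\in Z}b_j^k=\int_0^\infty|Z\cap C_k^t|\,dt .$$

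The set $Z\cap J_t$ is a basis of $J_t$ in $M^k$, and the elements of $J_t\setminus C^t_k$ lie in no circuit within $J_t$. Hence $Z\cap C_k^t$ is a basis of $C_k^t$ in $M^k$. By Lemma 1 it has $k\,r(C_k^t)$ elements. □

### 2.2 Random sampling

The second component has a parameter $\ell$ from the sequence $0,1,2,4,8,\dots$. From now on the index $s$ runs through this sequence, and $s^+$ denotes the successor of $s$ in it.

---

**Auction $\mathrm{RS}_\ell$:** Random sampling with truncated valuations.

**Input:** Price functions (1), bids, and a $\rho$-approximation algorithm.

- Put each bidder into $S$ or $T$ by an independent fair coin.
- Compute the $\ell$-truncated valuations $u^S$ of the instance that consists of $S$ alone.
- Run the algorithm on $S$ with valuations $u^S$, to obtain a tariff $x^S$.
- Obtain $x^T$ from $T$ in the same way.

**Output:** Offer $\max\{0,p_j(x^S)\}$ to each $j\in T$, and $\max\{0,p_j(x^T)\}$ to each $j\in S$.

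---

This auction is truthful. On its own, however, random sampling is not competitive.

*Example 2.* Let $K=1$ and $N\ge2$, and let all valuations be 1. There are $N2^N$ groups of $N$ bidders, and group $i$ has price $(2N+1)^i x_1$. Then $\mathrm{OPT}_1\ge N$. Under any tariff, the groups below the highest buying group together pay less than $1/2$.

With probability at least $1-e^{-N}$, some group lies entirely in $S$. In that case the highest buying group of an optimal tariff for $S$ lies entirely in $S$, and this tariff earns less than $1/2$ from $T$. So with exact optimization, $\mathrm{RS}_0$ earns at most $2(1/2+Ne^{-N})\le2$, while the benchmark is $\Omega(\log n)$.

To bound the sampling error we use Dudley's bound for classes of finite Vapnik–Chervonenkis (VC) dimension [8]; see also [18, Section 8.3]. It states that there is an absolute constant $\kappa\ge1$ with the following property. If $\mathcal H$ is a family of subsets of a finite set $L$ with VC dimension at most $d$, where $d\ge 1$, and the $\sigma_j$ are independent uniform signs, then

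$$\mathbb E\max_{H\in\mathcal H}\Bigl|\sum_{j\in H}\sigma_j\Bigr|\le\kappa\sqrt{d\,|L|}. \tag{3}$$

*Property 1.* For fixed numbers $y_j$, the sets $\{j\in L:\langle a_j,x\rangle\ge y_j\}$, $x\in\mathbb R^K$, form a family of VC dimension at most $r(L)$. The same holds with strict inequalities.

Indeed, take a nontrivial linear dependence $\sum_j\mu_ja_j=0$. Then $\sum_j\mu_j(\langle a_j,x\rangle-y_j)$ does not depend on $x$. On the support of $\mu$, the pattern $\{j:\mu_j>0\}$ would make this sum nonnegative, and the pattern $\{j:\mu_j<0\}$ would make it nonpositive. At least one of these two inequalities would be strict. So no dependent set is shattered. The strict version follows by changing signs and taking complements.

Applying (3) to all bidders at once would be too wasteful. We instead split them into layers whose size is controlled by their rank.

**Lemma 3.** *Let $\Delta_\ell=\sup_{x}|\Pi_S(x,b^\ell)-\Pi_T(x,b^\ell)|$. Then*

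$$\mathbb E\,\Delta_\ell\le2\kappa\sum_{s\ge\ell}\sqrt{s^+}\,R_s .$$

*Proof.* Let $\sigma_j=1$ for $j\in S$ and $\sigma_j=-1$ for $j\in T$. The vector $b^\ell$ does not depend on the partition. Under $b^\ell$, the payment of $j$ is $\int_0^\infty \mathbf 1[t\le p_j(x)\le b^\ell_j]\,dt$, and the integrand vanishes unless $j\in C^t_\ell$. Partition $C^t_\ell$ into the layers $L^t_s=C^t_s\setminus C^t_{s^+}$, $s\ge\ell$. Then

$$\Delta_\ell\le\int_0^\infty\sum_{s\ge\ell}\ \sup_x\Bigl|\sum_{j\in L_s^t}\sigma_j\bigl(\mathbf 1[p_j(x)\ge t]-\mathbf 1[p_j(x)>b_j^\ell]\bigr)\Bigr|\,dt .$$

By (3) and Property 1, each supremum has expectation at most $2\kappa\sqrt{r(L^t_s)\,|L^t_s|}$. Lemma 1 gives $|L^t_s|\le s^+r(L^t_s)$, and clearly $r(L^t_s)\le r(C^t_s)$. So the expectation is at most $2\kappa\sqrt{s^+}\,r(C_s^t)$. Integrating over $t$ completes the proof. □

Thus layer $s\ge1$ causes an error of order $\sqrt s\,R_s$, while $V_s$ earns $sR_s$. Running $V_s$ with probability of order $1/\sqrt s$ pays for this error, and these probabilities form a geometric series.

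It remains to show that truncating within the sample loses little. For a set $D$, let $D(q)$ be a random subset that contains each element independently with probability $q$.

**Lemma 4.** *In any vector space, let $D$ be the disjoint union of $k$ linearly independent families of $d$ vectors each. Let $Y_k$ be binomial with parameters $k$ and $q$. Then, for every integer $\ell\ge0$,*

$$\mathbb E\,r_\ell(D(q))\ge d\;\mathbb E\min\{\ell,Y_k\},$$

*where $r_0=0$.*

*Proof.* We use induction on $k$. The cases $k=0$ and $\ell=0$ are trivial. Let $H$ be the last family, and condition on the sample $A$ from the other families. Add the elements of $H$ one at a time. By submodularity, the marginal contribution of an element after its sampled predecessors is at least its contribution after all its predecessors. Hence

$$\mathbb E\,r_\ell(A\cup H(q))\ge(1-q)\,r_\ell(A)+q\,r_\ell(A\cup H)\ge(1-q)\,r_\ell(A)+q\,(r_{\ell-1}(A)+d).$$

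By induction, the expectation of the right-hand side is at least

$$d\bigl((1-q)\,\mathbb E\min\{\ell,Y_{k-1}\}+q\,\mathbb E\min\{\ell,Y_{k-1}+1\}\bigr)=d\;\mathbb E\min\{\ell,Y_k\}.\qquad\square$$

**Lemma 5.** *Let $k\ge1$ and $1\le\ell\le\max\{1,k/4\}$. In $\mathrm{RS}_\ell$, call $j\in S$* lost *if $u^S_j<b_j^k$. Then*

$$\mathbb E\sum_{j\text{ lost}}b_j^k\le2\sqrt k\,R_k .$$

*Proof.* For $q=1/4$ we have $\mathbb E\min\{\ell,Y_k\}\ge\ell-\sqrt k$. This is trivial for $\ell=1$. Otherwise $\ell\le\mathbb EY_k$, and the standard deviation of $Y_k$ is at most $\sqrt k$.

Let $t_1>t_2>\cdots$ be the distinct positive entries of $b^k$. Put $F_0=\emptyset$ and

$$F_i=C_k^{t_i},\qquad D_i=F_i\setminus F_{i-1},\qquad d_i=r(F_i)-r(F_{i-1}),\qquad e_i=\mathbb E\,r_\ell(S\cap F_i),$$

with $e_0=0$. With $D_i(q)$ independent of $S$, define

$$g_i(q)=\mathbb E\,r_\ell\bigl((S\cap F_{i-1})\cup D_i(q)\bigr).$$

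Then $g_i(1/2)=e_i$. By Lemma 1, the derivative $g_i'(q)$ is the sum over $j\in D_i$ of the probability that $(S\cap F_{i-1})\cup (D_i(q)\setminus\{j\})$ does not $\ell$-support $j$. It is therefore nonincreasing in $q$.

All bidders in $F_i$ have valuation at least $t_i$. So a lost bidder $j\in D_i$ is not $\ell$-supported by $(S\cap F_i)\setminus\{j\}$. The number $N_i$ of lost bidders in $D_i$ thus satisfies

$$\mathbb EN_i\le\tfrac12\,g_i'(1/2)\le2\bigl(e_i-g_i(1/4)\bigr). \tag{4}$$

By Lemma 1, $F_i$ contains $k$ disjoint bases of its span. Each contains $d_i$ elements that are linearly independent modulo the span of $F_{i-1}$, and these elements lie in $D_i$. The union of a set that is independent in this quotient and a linearly independent subset of $F_{i-1}$ is linearly independent. So Lemma 4, applied in the quotient, gives

$$g_i(1/4)\ge e_{i-1}+d_i(\ell-\sqrt k).$$

Substitute this in (4) and sum over $i\le h$. Since $e_h\le\ell\,r(F_h)$, we obtain

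$$\sum_{i\le h}\mathbb EN_i\le2\bigl(e_h-(\ell-\sqrt k)\,r(F_h)\bigr)\le2\sqrt k\;r(F_h).$$

Hence, for every $t>0$, the expected number of lost bidders with $b^k_j\ge t$ is at most $2\sqrt k\,r(C_k^t)$. Integrating over $t$ gives the claim. □

### 2.3 The competitive ratio

To *mix* auctions with given weights means to run one of them, chosen with probability proportional to its weight. Our weights never depend on the bids, so mixing preserves truthfulness.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Consider public affine price functions in any dimension, unlimited availability of items, and a $\rho$-approximation algorithm. For every $k\ge1$ there is a randomized truthful auction with competitive ratio at most*

$$\rho\,\Bigl(1+\frac c{\sqrt k}\Bigr)$$

*against $\mathrm{OPT}_k$. For rational data it runs in polynomial time, apart from at most two calls to the algorithm.*

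*Proof.* Let $\ell$ be the largest power of two not exceeding $\max\{1,k/4\}$, so that $\ell\ge k/8$. Consider $\mathrm{RS}_\ell$. Support within $S$ implies support within $J$, so $u^S_j\le b^\ell_j$ for $j\in S$. Also $b^\ell\le b$, and the revenue of a fixed tariff is nondecreasing in the valuations. The revenue collected from $T$ is therefore

$$\Pi_T(x^S,b)\ge\Pi_T(x^S,b^\ell)\ge\Pi_S(x^S,b^\ell)-\Delta_\ell\ge\Pi_S(x^S,u^S)-\Delta_\ell . \tag{5}$$

For every fixed $x\in X$,

$$\rho\,\Pi_S(x^S,u^S)\ge\Pi_S(x,u^S)\ge\Pi_S(x,b^k)-\sum_{j\text{ lost}}b_j^k .$$

Take expectations, apply Lemma 5, and take the supremum over $x$. This gives

$$\mathbb E\,\Pi_S(x^S,u^S)\ge \frac{\mathrm{OPT}_k}{2\rho}-2\sqrt k\,R_k .$$

The same argument applies with $S$ and $T$ exchanged. By (5), Lemma 3 and $4\sqrt2\le6$, the expected revenue of $\mathrm{RS}_\ell$ is at least

$$\frac{\mathrm{OPT}_k}{\rho}-4\sqrt k\,R_k-6\kappa\sum_{\ell\le s<n}\sqrt s\,R_s . \tag{6}$$

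Now mix the following auctions:

- $\mathrm{RS}_\ell$ with weight 1;
- $V_k$ with weight $4/\sqrt k$;
- $V_s$ with weight $6\kappa/\sqrt s$, for each power of two $s$ with $\ell\le s<n$.

By Lemma 2, the weighted revenues of the Vickrey auctions cover the negative terms in (6). So the weighted sum of all expected revenues is at least $\mathrm{OPT}_k/\rho$. The total weight is at most

$$1+\frac4{\sqrt k}+\frac{21\kappa}{\sqrt\ell}\le1+\frac{4+60\kappa}{\sqrt k},$$

which proves the ratio. The weights may be rounded up to powers of two at the cost of doubling $c$. All truncations and Vickrey prices are found with polynomially many evaluations of (2). □

The theorem applies directly to known pricing algorithms.

**Corollary 1.** *Assume unlimited availability and rational data, and fix $\varepsilon>0$. There is a polynomial time truthful auction with ratio $(1+\varepsilon)(1+c/\sqrt k)$ against $\mathrm{OPT}_k$ for each of the following problems:*

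1. *affine pricing with constant $K$ and $X=\mathbb R^K$;*
2. *the highway problem;*
3. *combinatorial pricing with the global envy-freeness condition of [11] on all subsets of items.*

*Proof.* For 2 and 3, use the approximation schemes of [10] and [11], deleting bidders whose truncated valuation is zero.

For 1 we adapt the enumeration of [11]. For a fixed set $W$ of paying bidders, maximizing $\sum_{j\in W}p_j(x)$ subject to $0\le p_j(x)\le u_j$, $j\in W$, is a bounded linear program. It has an optimum determined by $K$ of the $2n+K$ equations $p_j(x)=0$, $p_j(x)=u_j$ and $x_i=0$. Bidders outside $W$ contribute nonnegatively. So enumerating these points gives $\rho=1$. □

The next corollary shows that truncation costs any tariff at most the payments of $k$ linearly independent sets. For a set $W$ of bidders with nonnegative prices, let $\beta(x,W)$ be the largest value of $\sum_{j\in A}p_j(x)$ over linearly independent $A\subseteq W$.

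**Corollary 2.** *Let $x\in X$ and $W=\{j:0\le p_j(x)\le b_j\}$. Then $\mathrm{OPT}_k\ge\Pi_J(x,b)-k\,\beta(x,W)$. Hence, for $0<\varepsilon<1$ and $k=\lceil c^2/\varepsilon^2\rceil$, the auction of Theorem 1 earns in expectation at least*

$$(1-\varepsilon)\,\Pi_J(x,b)/\rho-O(\varepsilon^{-2})\,\beta(x,W),$$

*simultaneously for all $x\in X$.*

*Proof.* In a circuit of $M^k$, a bidder of lowest valuation is $k$-supported by the others, so her valuation is not lowered by truncation. The set $\{j:b^k_j<b_j\}$ therefore contains no circuit, and splits into $k$ linearly independent sets. Only these bidders can stop buying when $b$ is replaced by $b^k$. □

If the loss is measured in valuations instead of payments, the dependence on $\varepsilon$ improves.

**Theorem 2.** *In the setting of Theorem 1, for every $0<\varepsilon<1$ there is a randomized truthful auction with expected revenue at least*

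$$(1-\varepsilon)\,\mathrm{OPT}(b)/\rho-O(\beta/\varepsilon).$$

*Proof.* In $\mathrm{RS}_0$ no valuation is truncated. By (5) and Lemma 3, its expected revenue is at least

$$\frac{\mathrm{OPT}(b)}{\rho}-6\kappa\Bigl(\beta+\sum_{1\le s<n}\sqrt s\,R_s\Bigr).$$

Let $s_0$ be the smallest power of two with $21\kappa/\sqrt{s_0}\le\varepsilon$. Mix $\mathrm{RS}_0$, with weight 1, and the auctions $V_s$ for $s_0\le s<n$, with weights $6\kappa/\sqrt s$. The total weight is at most $1+\varepsilon$. Lemma 2 covers the terms with $s\ge s_0$. Since $R_s\le\beta$, the remaining terms sum to $O(\sqrt{s_0}\,\beta)=O(\beta/\varepsilon)$. □

We can also allow a price ladder along a direction that the seller does not know in advance.

**Corollary 3.** *Assume unlimited availability. Consider the best revenue on the valuations $b^1$ from prices $\varphi(p_j(x))$, over all $x\in X$ and all nondecreasing $\varphi:\mathbb R\to\mathbb R_+$. Some randomized truthful auction has an absolute constant as competitive ratio against this benchmark.*

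*Proof.* Round the positive values of $\varphi$ down to powers of two, which loses at most a factor 2. Use the rounded pairs $(x,\varphi)$ as tariffs, with $\rho=2$. The proof of Theorem 1 uses the form of the prices only in Lemma 3, so it suffices to reprove that lemma.

The payment of $j$ is now $\sum_t t\,\mathbf 1[j\in C^t_\ell]\,\mathbf 1[\varphi(p_j(x))=t]$, where $t$ runs over the powers of two. The last indicator is the difference of two indicators of the form $\mathbf 1[p_j(x)\ge y]$. Treating $y$ as an extra variable raises the rank of a nonempty layer by at most one, so it at most doubles that rank. Moreover, $\sum_t t\,r(C_s^t)\le2R_s$, because $r(C^t_s)$ is nonincreasing in $t$. The proof of Lemma 3 thus goes through with $3\kappa$ in place of $\kappa$. □

For $p_j(x)=j+x_1$ this is the monotone price benchmark of [3, 14].

### 2.4 Lower bounds

The usual argument with random valuations [9] shows that the rates in Theorems 1 and 2 cannot be improved, whatever the running time.

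**Theorem 3.** *Let $K\ge1$, and consider item pricing with $K$ items, singleton bundles and unlimited availability.*

1. *For every $k\ge1$, no randomized truthful auction has ratio below $1+1/(4\sqrt k)$ against $\mathrm{OPT}_k$ on all such instances.*
2. *Let $0<\varepsilon\le1/16$ and $\gamma\ge0$. If a randomized truthful auction earns at least $(1-\varepsilon)\mathrm{OPT}(b)-\gamma\beta$ on all such instances, then $\gamma\ge1/(200\varepsilon)$.*

*Proof.* Let $2k$ bidders request each item, with independent valuations uniform in $\{1,2\}$. A threshold that does not depend on $b_j$ earns at most 1 from bidder $j$ in expectation. So every truthful auction earns at most $2kK$ in expectation.

Fix an item, and let $Y$ of its bidders have valuation 2. After truncation, price 1 earns $2k$, and price 2 earns $2Y$ if $Y>k$. Furthermore,

$$\mathbb E\max\{2k,2Y\}=2k+k\binom{2k}{k}4^{-k}\ge2k+\frac{\sqrt k}{2}.$$

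Thus $\mathbb E\,\mathrm{OPT}_k\ge K(2k+\sqrt k/2)$, which proves 1.

Since $\beta\le2K$ and $\mathrm{OPT}(b)\ge\mathrm{OPT}_k$, the guarantee in 2 implies $\gamma\ge(1-\varepsilon)\sqrt k/4-\varepsilon k$. Choose $\sqrt k=\lfloor1/(16\varepsilon)\rfloor\ge1/(32\varepsilon)$. Then $\gamma\ge 11\sqrt k/64\ge1/(200\varepsilon)$. □

## 3 Limited availability of items

Let $\mathcal W$ be the family of sets of bidders that can be served without overselling an item. We delete bidders who cannot be served even alone, and assume that $n\ge2$ bidders remain. We use only that $\mathcal W$ contains all singletons and is closed under taking subsets.

A *feasible solution* is a pair $(x,W)$ with $x\in X$, $W\in\mathcal W$ and $0\le p_j(x)\le b_j$ for all $j\in W$. Every feasible and envy-free solution in the sense of [11] yields such a pair with at least the same revenue, by dropping the winners with negative prices.

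The auctions $V_s$ may now oversell items, so we take a different route. We optimize over all feasible solutions, but charge a random fee for each piece of the tariff that is used. The fees exist only in the objective function. Their purpose is to make it unlikely that a single bidder can change the piece that sets her price.

Fix an integer $N\ge2$, and put $\delta=1/N$ and $\Gamma=4n^2N$. Let $t_0$ be the largest power of two not exceeding $\delta/n$. A *scale* is a power of two $t\ge t_0$. Its *grid* consists of the numbers $t(1+i\delta)$, $0\le i<N$.

A *price list* $\lambda$ consists of a scale $t$, a subspace $U$ spanned by a nonempty set of the vectors $a_j$, and a vector $(\lambda_j)_{j\in J}$ that arises from some tariff $x$ as follows. If $a_j\in U$ and $t\le p_j(x)<2t$, then $\lambda_j$ is $p_j(x)$ rounded down to the grid. Otherwise $\lambda_j=0$. The *dimension* of the list is $\dim U$.

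**Lemma 6.** *For each scale there are at most $\Gamma^d$ price lists of dimension $d$.*

*Proof.* There are at most $n^d$ choices for $U$. Given $U$, the list is determined by which of the inequalities $p_j(x)\ge t(1+i\delta)$ hold, for $a_j\in U$ and $0\le i\le N$. There are at most $n(N+1)$ such inequalities. By the argument for Property 1, their patterns have VC dimension at most $d$. By Sauer's lemma [16], a family of VC dimension at most $d$ on $z$ points has at most $\sum_{i\le d}\binom zi\le(z+1)^d$ members. The claim follows from $n\,(n(N+1)+1)\le\Gamma$. □

A *proposal* is a finite set $Q$ of price lists together with a set $W\in\mathcal W$. The *quote* of bidder $j$ is $\max_{\lambda\in Q}\lambda_j$, or 0 if $Q$ is empty. The proposal is *valid* if every member of $W$ bids at least her quote. There are countably many proposals, and we fix an enumeration of them to break ties.

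---

**Auction PF:** Pricing with random fees.

**Input:** Price functions (1), the family $\mathcal W$, and bids.

- For each list $\lambda$, of scale $t$ and dimension $d$, draw an independent exponential variable $\eta_\lambda$ with mean 1. Set the fee of $\lambda$ to
$$2tN\bigl(1+\max\{0,\,2d\ln\Gamma-\eta_\lambda\}\bigr).$$
- Let the *score* of $(Q,W)$ be the sum of the quotes in $W$ minus the sum of the fees in $Q$.
- Select a valid proposal of highest score.

**Output:** Serve its set $W$, and charge each winner the infimum of her winning bids.

---

Let $b_{(2)}$ be the second highest bid. Suppose that a valid proposal contains a list of scale $t>b_{(2)}$. At most one member of $W$ has a positive entry in this list. Deleting the list keeps the proposal valid, loses less than $2t$ in quotes, and saves at least $2tN$ in fees. So only finitely many proposals matter, and a best one exists. The same holds among the proposals that contain, or avoid, a given list.

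If a winner raises her bid, valid proposals remain valid and every newly valid proposal serves her. So she remains a winner, and PF is truthful.

**Lemma 7.** *Let $\Phi$ be the sum of the winners' quotes in the selected proposal. The expected revenue of PF is at least $(1-\delta)\,\mathbb E\Phi-\delta\, b_{(2)}$.*

*Proof.* In each proposal, assign every member of $W$ with a positive quote to one list that attains her quote, by a fixed rule.

Fix a list $\lambda$ of scale $t\le b_{(2)}$ and dimension $d$, and condition on the fees of all other lists. Let $P_1$ be the best valid proposal that contains $\lambda$, and $P_0$ the best one that does not. Neither depends on $\eta_\lambda$. Let $w_\lambda\le2tn$ be the sum of the quotes assigned to $\lambda$ in $P_1$. For some $z$ that does not depend on $\eta_\lambda$,

$$\operatorname{score}(P_1)-\operatorname{score}(P_0)=z+2tN\min\{\eta_\lambda,\,2d\ln\Gamma\}.$$

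Put $\eta^*=\max\{0,-z/(2tN)\}$. The list $\lambda$ can be selected only if $\eta_\lambda\ge\eta^*$. Call $\lambda$ *safe* if $\eta^*+\delta\le\eta_\lambda\le2d\ln\Gamma$. Then

$$\Pr[\lambda\text{ safe}]\ge e^{-\eta^*-\delta}-\Gamma^{-2d}\ge(1-\delta)\Pr[\lambda\text{ selected}]-\Gamma^{-2d}. \tag{7}$$

If $\lambda$ is safe, then $P_1$ beats $P_0$ by at least $2t$ and is selected. We claim that every bidder $j$ assigned to $\lambda$ then pays at least $\lambda_j$. Suppose that she bids less than $\lambda_j$. Removing her from $P_1$ gives a valid proposal that still strictly beats $P_0$, since $\lambda_j<2t$. Lowering a bid creates no new valid proposals. So the selected proposal still contains $\lambda$. It quotes at least $\lambda_j$ to her, and hence does not serve her. This proves the claim.

The revenue is therefore at least $\sum_\lambda w_\lambda\mathbf 1[\lambda\text{ safe}]$, whereas $\Phi=\sum_\lambda w_\lambda\mathbf 1[\lambda\text{ selected}]$. Multiply (7) by $w_\lambda$, take expectations, and sum over $\lambda$. By Lemma 6, the error terms add up to at most

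$$\sum_{\text{scales }t\le b_{(2)}}\ \sum_{d\ge1}2tn\,\Gamma^{-d}\le\frac{8n\,b_{(2)}}{\Gamma}\le\delta\,b_{(2)} .\qquad\square$$

**Theorem 4.** *Consider public affine price functions in any dimension, arbitrary public bundles and supplies, and valuations at least one. For every $0<\varepsilon<1$ there is a randomized truthful auction that never oversells an item and whose expected revenue is at least*

$$(1-\varepsilon)\sum_{j\in W}p_j(x)\;-\;\frac{60}{\varepsilon}\,\ln\!\Bigl(\frac{20n^2}{\varepsilon}\Bigr)\,\beta(x,W),$$

*simultaneously for all feasible solutions $(x,W)$.*

*Proof.* Let $N=\lceil4/\varepsilon\rceil\le5/\varepsilon$. Fix $(x,W)$ and write $\Pi=\sum_{j\in W}p_j(x)$. For each scale $t$, let $W_t=\{j\in W:t\le p_j(x)<2t\}$. For each nonempty $W_t$, take the list of scale $t$ that arises from $x$ and the span of $W_t$. These lists and $W$ form a valid proposal.

In this proposal, each $j\in W$ with $p_j(x)\ge t_0$ has quote at least $(1-\delta)p_j(x)$. The remaining prices add up to at most $nt_0\le\delta\le\delta\,b_{(2)}$. The fees add up to at most $6N\ln\Gamma\cdot\sum_t t\,r(W_t)$, and

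$$\sum_t t\,r(W_t)\le\sum_t2\int_{t/2}^{t}r\bigl(\{j\in W:p_j(x)\ge y\}\bigr)\,dy\le2\,\beta(x,W).$$

Fees are nonnegative, so $\Phi$ is at least the highest score. Hence

$$\Phi\ge(1-\delta)\Pi-\delta\,b_{(2)}-12N\ln\Gamma\cdot\beta(x,W).$$

By Lemma 7, the expected revenue of PF is at least

$$(1-2\delta)\Pi-2\delta\,b_{(2)}-12N\ln\Gamma\cdot\beta(x,W).$$

Mix PF, with weight 1, and the second price auction with a single winner, with weight $2\delta$. The latter is feasible and earns $b_{(2)}$. The mixture therefore earns at least

$$(1-4\delta)\Pi-12N\ln\Gamma\cdot\beta(x,W).$$

Since $4\delta\le\varepsilon$, $N\le5/\varepsilon$ and $\Gamma\le20n^2/\varepsilon$, the theorem follows. □

## 4 Conclusion

With unlimited availability and public price functions, a seller who does not know the valuations can still earn a constant fraction of the truncated optimum, however many components the tariff has. The fraction tends to one at the optimal rate as the required support $k$ grows.

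Three questions remain open. We have not optimized the constant for $k=1$, which for one uniform price is about 2.42 [7]. We do not know whether the logarithm in Theorem 4 is necessary; by Corollary 2, no dependence on $n$ is needed with unlimited availability. Finally, our Vickrey prices need not be monotone under inclusion of bundles, so a bidder with a private bundle could gain by requesting a superset. It would be interesting to obtain a constant ratio in that setting as well.
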